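# Distributed order estimation of ARMAX model under arbitrarily slow cooperative excitation: two independent loops suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of sensors observes copies of one single-input single-output ARMAX system with unknown orders and parameters. The inputs may be generated by unknown, nonlinear and time-varying feedback. Known consistency theorems that cover all parameter values and arbitrary feedback require the smallest eigenvalue of an information matrix to dominate the logarithm of the signal energy. We show that no rate is needed when the network consists of two or more independent loops. We assume a coprime system with a stable noise polynomial, nondegenerate martingale difference noises with bounded conditional variances, and signals of polynomial growth. We construct a distributed algorithm whose order and parameter estimates are strongly consistent whenever, for every fixed lag, the smallest eigenvalue of the pooled information matrix tends to infinity, however slowly. It uses no order bound, prescribed penalty sequence or positive real condition. We also prove that no algorithm has this property for a single loop, or for any number of loops whose controllers may share their data.

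## 1. Introduction

The orders of a dynamical model usually have to be found from the same data as its parameters. In a control system these data are produced by feedback, and a good controller tends to suppress the excitation that identification needs. A basic question is therefore how little excitation is enough.

For a single feedback loop, consistent order estimates were obtained by Chen and Guo [3] and by Guo, Chen and Zhang [10]. Huang and Guo [12] treated ARMAX models without order bounds and without the strictly positive real condition. For sensor networks, Xie, Zhang and Guo [20] proved convergence of a distributed least squares (LS) algorithm under a cooperative excitation condition. Gan and Liu [5] combined that algorithm with a local information criterion (LIC) to estimate the orders of ARX models, and left the ARMAX case open. See [6] for sparse models.

All these results require at least a condition of the type introduced by Lai and Wei [15],
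$$\lambda_{\min}(t)/\log\lambda_{\max}(t)\to\infty, \tag{1.1}$$
on the extreme eigenvalues of an information matrix. When no order bound is known, [5] needs $\lambda_{\min}(t)$ to dominate $(\log t)^2$, and the user must supply a penalty sequence lying between these two rates.

The natural minimal requirement is only $\lambda_{\min}(t)\to\infty$. It suffices for deterministic regressors [14]. Under feedback with Gaussian white noise, it suffices for almost every parameter [19]. The latter result does not settle order estimation, since the systems of lower order form a null set. Under feedback, LS can fail without (1.1) [15, 16], and logarithmic factors also occur in minimax lower bounds for adaptive designs [13].

In this paper we show that cooperation closes this gap. The main contributions are as follows.

- For $n\ge2$ independent loops, we construct a distributed estimator of the orders and parameters of a scalar ARMAX system. Under Assumptions 3.1–3.4 on the graph, the system, the noise and the growth of the signals, it is strongly consistent whenever the pooled information diverges at every lag (Theorem 3.6). Two loops suffice for all orders.
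- Divergence cannot be dropped. With Gaussian noise, a fixed direction of finite total excitation rules out consistent order estimation (Proposition 3.7).
- The independent second loop cannot be dropped. For one loop, or for controllers that share data, there is a feedback law under which the information diverges and every order estimator fails (Theorem 4.1).

The main difficulty is that the weakly excited directions are random and depend on the future noise. We first show that they are all filtered versions of one linear feedback relation, which a sensor can learn from an independent neighbor. This reduces the problem to one scalar signal $e$. We then prove a deterministic statement (Lemma 3.2): if a filtered signal $Fe$ escapes an explicit countable family of causal instruments, then some power of $F$ makes $e$ square summable.

Several tools have earlier sources. Weighted LS with a bounded Lyapunov function appears in [2, 9]. Our instruments modify the $W$-decorrelation of Deshpande et al. [4] by a data-dependent metric. Lemma 3.2 ends with an elementary case of Wolff's theorem on ideals of bounded analytic functions [7, Ch. VIII]. The use of a neighbor's record is a form of sample splitting. It is classical that sufficiently different regulators give identifiability [18]; see [8] for richness conditions in the stationary case. Here all regulators may converge to the same linear law.

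Section 2 gives the model and the instruments. Section 3 treats independent loops, Section 4 treats shared feedback, and Section 5 concludes.

## 2. Problem formulation

### 2.1. Some preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_M^2=v^TMv$. A *signal* is a real sequence $(f_t)$ with $f_t=0$ for $t\le0$, and $z$ is the backward shift. A *stable filter* is a real power series $F(z)=\sum_{j\ge0}F_jz^j$ that is analytic near $|z|\le1$. We identify it with its coefficient vector and put $(Ff)_t=\sum_jF_jf_{t-j}$. Stable filters preserve $\ell^2$ and polynomial growth.

The letter $c$ denotes positive constants. They may depend on the sample path and on the fixed objects under discussion, but not on time or on the gain index $k$. Ties are broken by fixed measurable rules.

The sensors $1,\dots,n$ are the nodes of an undirected graph $\mathcal G$ with a stochastic weight matrix $\{a_{ij}\}$, where $a_{ij}>0$ exactly when $j$ is a neighbor of $i$.

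We use Dini's theorem in the following form: a nondecreasing sequence of continuous functions that tends to infinity pointwise on a compact set does so uniformly.

**Lemma 2.1.** Let $\{w_t,\mathscr F_t\}$ be a martingale difference sequence with $\mu=\sup_t\mathbb E[w_{t+1}^2|\mathscr F_t]<\infty$ a.s.

(i) [15, Lemma 2] For adapted scalars $f_t$, we have $\sum_{s\le t}f_sw_{s+1}=O(1)+o(\sum_{s\le t}f_s^2)$ a.s.

(ii) Let $g_t$ be adapted vectors in $\ell^2$, and let $0\le P_t\le I$ be adapted and nonincreasing. Put
$$Z_t=\Big\|\sum_{s=1}^tg_sw_{s+1}\Big\|_{P_t}^2,\qquad \beta=\sum_{t\ge1}\|g_t\|_{P_t}^2 .$$
Then $\mathbb P(\sup_tZ_t>L,\ \mu\beta\le K)\le K/L$ for all $K,L>0$.

*Proof of (ii).* We have $\mathbb E[Z_t|\mathscr F_t]\le Z_{t-1}+\beta_t$, where $\beta_t=\|g_t\|^2_{P_t}\mathbb E[w_{t+1}^2|\mathscr F_t]$ is $\mathscr F_t$-measurable. Stop the process $Z_t+K-\sum_{s\le t}\beta_s$ just before the sum exceeds $K$. This gives a nonnegative supermartingale starting from $K$, and the maximal inequality applies. ∎

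**Lemma 2.2.** Let $G(z)=\prod_h(1-z/\rho_h)$ have at most $d$ factors, with all $|\rho_h|=1$. For every signal $f$ and all integers $t,L\ge1$,
$$|f_t|\le 2^dL^{-1/4}\Big(\sum_{s\le t}f_s^4\Big)^{1/4}+L^d\max_{s\le t}|(Gf)_s|.$$

*Proof.* Let $E_h=L^{-1}\sum_{j=0}^{L-1}(z/\rho_h)^j$. Its coefficients have $\ell^1$ norm $1$ and $\ell^{4/3}$ norm $L^{-1/4}$. Expanding the product and using Young's inequality, we see that $E=1-\prod_h(1-E_h)$ has $\ell^{4/3}$ norm at most $2^dL^{-1/4}$.

Each $(1-E_h)/(1-z/\rho_h)$ is a polynomial of $\ell^1$ norm at most $L$. Hence $1=E+XG$ for a polynomial $X$ with $\|X\|_1\le L^d$. Apply this identity to $f$ and use Hölder's inequality. ∎

### 2.2. Observation model

The output, input and noise signals of sensor $i$ satisfy
$$A(z)y_{t,i}=B(z)u_{t,i}+C(z)w_{t,i}. \tag{2.1}$$
Here $A,B,C$ are real polynomials with $A(0)=C(0)=1$ and $B(0)=0$. The triple $\Theta_0=(A,B,C)$ and its degrees $(p_0,q_0,r_0)$ are unknown. The zero polynomial is given degree $0$. The ARX model of [5] is the case $C=1$.

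Put $x_{t,i}=[y_{t,i},u_{t,i}]^T$ and
$$\varphi_{t,i}(m)=[y_{t,i},\dots,y_{t-m+1,i},u_{t,i},\dots,u_{t-m+1,i}]^T,\qquad 1\le m\le\infty .$$
For a pair of filters $v=(v_1,v_2)$, write $vx_i=v_1y_i+v_2u_i$. When $C$ has no zero in $|z|\le1$, (2.1) can be rewritten as
$$y_{t+1,i}=(\theta_0x_i)_t+w_{t+1,i},\qquad \theta_0=\theta(\Theta_0),\qquad \theta(A,B,C)=z^{-1}\Big(1-\frac AC,\ \frac BC\Big). \tag{2.2}$$

The LIC of [5] measures a residual sequence by its sum of squares. We measure it by its correlation with the instruments generated by the following algorithm.

> **Algorithm 1 (Instruments).** Given a signal $e$ and an integer $d\ge1$, put
> $$R=1+\tfrac1d,\quad \alpha=\tfrac1{24d},\quad \Gamma=\mathrm{diag}\{1,R,R^2,\dots\},\quad \psi_t=[e_t,e_{t-1},\dots]^T.$$
> Start from $M_0=\Gamma$ and $\Pi_{0,k}=I$ for $k\ge1$.
>
> **1: Weighting.** Set $M_t=M_{t-1}+\gamma_t\psi_t\psi_t^T$, where $\gamma_t$ is the smallest number in $[0,1]$ for which
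> $$\gamma_t\,\psi_t^TM_t^{-1}\psi_t=\psi_t^TM_t^{-1-\alpha}\psi_t. \tag{2.3}$$
>
> **2: Decorrelation.** For $k\ge1$, set $W_{t,k}=M_t+16^k\Gamma$ and
> $$\Pi_{t,k}=(W_{t,k}+\psi_t\psi_t^T)^{-1}W_{t-1,k}\Pi_{t-1,k},\qquad \xi_{t,k}=8^{-k}\Gamma^{-1}\Pi_{t,k}^T\psi_t. \tag{2.4}$$
>
> **Output:** the quadratic form, in a sequence $\varepsilon$,
> $$D_t^{e,d}(\varepsilon)=\Big\|\sum_{s=1}^t\gamma_s\psi_s\varepsilon_s\Big\|_{M_t^{-1}}^2+\sum_{k\ge1}\Big\|\sum_{s=1}^t\xi_{s,k}\varepsilon_s\Big\|^2. \tag{2.5}$$

Only the first $t$ entries of $\psi_t$ can be nonzero. Every matrix above is therefore the direct sum of a $t\times t$ block and a fixed diagonal tail.

Equation (2.3) has a solution by continuity. Its left side is at most its right side at $\gamma_t=0$, and at least its right side at $\gamma_t=1$ because $M_t\ge I$. We write $l_t=\psi_t^TM_t^{-1}\psi_t$.

**Lemma 2.3.** For every signal $e$,
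$$\sum_t\gamma_t^2l_t\le\alpha^{-1}\operatorname{tr}\Gamma^{-\alpha}=O(d^3),\qquad \sum_{k,t}\|\xi_{t,k}\|^2\le d,\qquad D_t^{e,d}(\varepsilon)\le(d+1)\sum_{s=1}^t\varepsilon_s^2, \tag{2.6}$$
with an absolute constant in $O(d^3)$. Moreover, fix $k$ and a vector $f_0$ with $\|f_0\|_\Gamma<\infty$. Put $W_t=W_{t,k}$, $f_t=\Pi_{t,k}f_0$ and $\zeta_t=f_t^T\psi_t$. Then
$$W_tf_t=W_0f_0-\sum_{s=1}^t\psi_s\zeta_s, \tag{2.7}$$
$$\|f_t\|_{W_t}^2+\sum_{s=1}^t\big(2\zeta_s^2+\|f_s-f_{s-1}\|_{W_{s-1}}^2\big)\le\|f_0\|_{W_0}^2. \tag{2.8}$$

*Proof.* By convexity of $M\mapsto\operatorname{tr}M^{-\alpha}$ and (2.3),
$$\operatorname{tr}M_{t-1}^{-\alpha}-\operatorname{tr}M_t^{-\alpha}\ge\alpha\gamma_t\psi_t^TM_t^{-1-\alpha}\psi_t=\alpha\gamma_t^2l_t .$$
Since $\operatorname{tr}\Gamma^{-\alpha}=(1-R^{-\alpha})^{-1}=O(d^2)$, the first bound follows.

By (2.4), $W_tf_t=W_{t-1}f_{t-1}-\psi_t\zeta_t$, which gives (2.7). It also gives $W_{t-1}(f_{t-1}-f_t)=(1+\gamma_t)\psi_t\zeta_t$, and hence
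$$\|f_{t-1}\|_{W_{t-1}}^2=\|f_t\|_{W_t}^2+(2+\gamma_t)\zeta_t^2+\|f_t-f_{t-1}\|_{W_{t-1}}^2.$$
Summation proves (2.8).

Now let $f_0$ be column $j\ge0$ of $\Gamma^{-1}$. Then $\zeta_t$ is entry $j$ of $8^k\xi_{t,k}$, and $\|f_0\|^2_{W_0}=(1+16^k)R^{-j}$. Summing (2.8) over $j$ gives $\sum_t\|\xi_{t,k}\|^2\le4^{-k}(d+1)$, which implies the second bound. The third follows by applying the Cauchy–Schwarz inequality to both terms of (2.5). ∎

## 3. Case I: The feedback loops are independent

We make the following assumptions.

**Assumption 3.1.** We have $n\ge2$, and $\mathcal G$ is a connected graph.

**Assumption 3.2.** $C(z)\ne0$ for $|z|\le1$, and there is no zero common to all three of $A,B,C$.

**Assumption 3.3.** Each sensor $i$ has a designated neighbor $i'\ne i$. There is a filtration $\{\mathscr F_{t,i}\}$ to which $u_{t,i}$ and $w_{t,i}$ are adapted, such that the whole record $\{x_{s,i'},s\ge1\}$ is $\mathscr F_{0,i}$-measurable and, almost surely,
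$$\mathbb E[w_{t+1,i}|\mathscr F_{t,i}]=0,\qquad\sup_t\mathbb E[w_{t+1,i}^2|\mathscr F_{t,i}]<\infty,\qquad\liminf_{t\to\infty}\frac1t\sum_{s\le t}w_{s,i}^2>0. \tag{3.1}$$

**Assumption 3.4.** For some $b\ge1$, $\sum_i\sum_{s\le t}\|x_{s,i}\|^2=O(t^b)$ a.s.

**Remark 3.1.** Assumption 3.3 holds if the processes $(u_i,w_i)$ are independent across sensors and each satisfies (3.1) for its own past. This is the situation of independent noises and controllers that use only local measurements and private randomization. The control laws are otherwise arbitrary and need not be known. Assumption 3.4 is the growth condition used in [5] when the order bounds are unknown.

**Assumption 3.5 (Cooperative Divergence Condition).** For every finite $m\ge1$,
$$\lambda_{\min}\Big\{\sum_{i=1}^n\sum_{s=1}^t\varphi_{s,i}(m)\varphi_{s,i}^T(m)\Big\}\xrightarrow[t\to\infty]{}\infty. \tag{3.2}$$

**Remark 3.2.** By Dini's theorem, Assumption 3.5 says exactly that no nonzero pair $v$ of polynomials has $vx_i\in\ell^2$ for all $i$. In other words, the loops do not all obey one linear feedback relation up to square summable errors. Each loop may obey such a relation of its own. The hypotheses of [5] and ours are not nested: [5] asks for a rate at certain fixed lags and allows shared feedback, whereas we ask for divergence at all lags and for no rate.

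For $N\ge1$, let $\mathcal M_N$ be the set of triples, normalized as in (2.1), such that

- all degrees and all absolute values of coefficients are at most $N$;
- the third polynomial has no zero in $|z|<1+1/N$.

This set is compact, and $\theta(\cdot)$ is continuous on it in the $\ell^2$ norm of the coefficients.

> **Algorithm 2.** Sensor $i$ performs stage $t\ge1$ after measuring $y_{t+1,i}$.
>
> **Step 1 (The neighbor's feedback relation).** For each $m\ge1$, the neighbor $i'$ forms
> $$V_t(m)=\sum_{s=1}^ts^{-1/2}\varphi_{s,i'}(m)\varphi^T_{s,i'}(m).$$
> Let $T_0=0$, and let $T_k$ be the first $t>T_{k-1}$ at which the second smallest eigenvalue of $V_t(m)$ is at least $4^k$. At time $T_k$ the neighbor sends a unit eigenvector $\kappa_k$ for the smallest eigenvalue, with $\kappa_k^T\kappa_{k-1}\ge0$ if $k\ge2$. Define
> $$e^m_k=\kappa_k^T\varphi_{k,i}(m)\quad(e_k^m=0\text{ if }T_k=\infty),\qquad\tau_m(t)=\max\{k:T_k\le t\}.$$
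>
> **Step 2 (Local form).** For each $d\ge1$, with $\Gamma$ as in Algorithm 1 and $\Phi_s=\varphi_{s,i}(\infty)$, put
> $$S_t=\mathrm{diag}\{\Gamma,\Gamma\}+\sum_{s=1}^ts^{-1/2}\Phi_s\Phi_s^T,\qquad J_{t,i}^d(\varepsilon)=\Big\|\sum_{s=1}^ts^{-1/2}\Phi_s\varepsilon_s\Big\|_{S_t^{-1}}^2,$$
> $$Q_{t,i}(\varepsilon)=\sum_{d\ge1}2^{-d}J_{t,i}^d(\varepsilon)+\sum_{m,d\ge1}2^{-m-d}D_{\tau_m(t)}^{e^m,d}(\varepsilon). \tag{3.3}$$
>
> **Step 3 (Diffusion).** For a pair of filters $\vartheta$, let $\varepsilon_i(\vartheta)$ be the sequence $y_{s+1,i}-(\vartheta x_i)_s$, $s\ge1$. Starting from $\sigma_{0,i}=0$, set
> $$\sigma_{t,i}(\vartheta)=\tfrac12\sum_ja_{ij}\sigma_{t-1,j}(\vartheta)+\tfrac12Q_{t,i}(\varepsilon_i(\vartheta)). \tag{3.4}$$
> Let $H_{t,i}$ be the homogeneous quadratic part of $\sigma_{t,i}$. Put $\bar\sigma_{t,i}=\max_{s\le t}\sigma_{s,i}$ and $\bar H_{t,i}=\max_{s\le t}H_{s,i}$.
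>
> **Step 4 (Penalty).** Let $N_{t,i}$ be the largest integer $N\in[1,t]$ such that
> $$\bar H_{t,i}(v)\ge N^2\quad\text{for all }v\in\theta(\mathcal M_N)-\theta(\mathcal M_N)\text{ with }\|v\|\ge1/N. \tag{3.5}$$
> If there is none, take $N_{t,i}=1$.
>
> **Step 5 (Order and parameter estimation).** Choose $\Theta_{t,i}\in\mathcal M_{N_{t,i}}$ to minimize the LIC
> $$L_{t,i}(\Theta)=\bar\sigma_{t,i}(\theta(\Theta))+(p+q+r)N_{t,i}, \tag{3.6}$$
> where $(p,q,r)$ are the degrees of $\Theta$. Output $\Theta_{t,i}$ and its degrees $(p_{t,i},q_{t,i},r_{t,i})$.

The series (3.3) converge by (2.6) and the bound $J^d_{t,i}(\varepsilon)\le\sum_{s\le t}\varepsilon_s^2$. Thus $\sigma_{t,i}$ is a quadratic polynomial in finitely many coefficients of $\vartheta$. The minimum in Step 5 exists because degrees are lower semicontinuous.

The analysis begins with two deterministic lemmas on Algorithm 1. Both use the following hypothesis.

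**(H)** The signal $e$ has polynomial growth. The stable filter $F\not\equiv0$ is analytic near $|z|\le R$ and has at most $d$ zeros on the unit circle, counted with multiplicity.

**Lemma 3.1.** Under (H), if $\sup_t\|F\|_{M_t}<\infty$, then $\sup_tl_t<\infty$.

*Proof.* Put $\bar l_t=\psi_t^TM_t^{\alpha-1}\psi_t$. Then $l_t\le\bar l_t\le\|\psi_t\|^2$, so $\bar l$ has polynomial growth. We show that it is bounded.

By the Cauchy–Schwarz inequality and (2.3), $l_s^2\le\gamma_sl_s\bar l_s$. Therefore
$$l_s\le\gamma_s\bar l_s,\qquad (Fe)_s^2\le\|F\|_{M_s}^2l_s\le c\bar l_s. \tag{3.7}$$

Let $G=\prod(1-z/\rho_h)$, the product being over the zeros of $F$ on the unit circle. Near that circle, $G/F$ has a Laurent expansion with coefficients $O(\delta^{|j|})$ for some $\delta\in(0,1)$. Since $e$ has polynomial growth, the convolutions involved converge absolutely, and
$$|(Ge)_s|\le c\sum_{j\in\mathbb Z}\delta^{|j|}|(Fe)_{s-j}|. \tag{3.8}$$

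Fix $t_0\ge1$. Choose $t\ge1$ to maximize $\delta^{(t-t_0)_+}\bar l_t$, and put $K=\bar l_t$. Then $K\ge\bar l_{t_0}$, and $\bar l_s\le\delta^{-(s-t)_+}K$ for every $s$. It suffices to bound $K$ independently of $t_0$. By (3.7) and (3.8),
$$l_s\le\gamma_sK,\qquad|(Ge)_s|\le c\sqrt K\qquad(s\le t). \tag{3.9}$$

Let $a$ be a unit eigenvector of the $t\times t$ block of $M_t$, with eigenvalue $\lambda\ge1$. Let $f=ae$, so that $f_s=a^T\psi_s$. For $s\le t$ we have $f_s^2\le\lambda l_s\le\lambda\gamma_sK$. Also $\sum_{s\le t}\gamma_sf_s^2\le\lambda$. Hence
$$\sum_{s\le t}f_s^4\le\lambda^2K. \tag{3.10}$$

From $\sum a_j^2=1$ and $\sum R^ja_j^2\le\lambda$ we get $\sum R^{j/2}a_j^2\le\lambda^{1/2}$, and so $\|a\|_1\le c\lambda^{1/4}$. By (3.9), $|(Gf)_s|\le c\lambda^{1/4}\sqrt K$ for $s\le t$. Lemma 2.2 with $L=\lceil\lambda^{4\alpha}\rceil$, together with $8d\alpha=1/3$, now gives
$$\lambda^{\alpha-1}f_t^2\le c\lambda^{-\alpha}\sqrt K+c\lambda^{\alpha-1/6}K\le c\lambda^{-\alpha}\big(\sqrt K+\lambda^{-\alpha}K\big). \tag{3.11}$$

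Fix $\Lambda\ge1$. We use (3.11) when $\lambda>\Lambda$. When $\lambda\le\Lambda$, (3.10) gives $\lambda^{\alpha-1}f_t^2\le\Lambda^{2\alpha}\lambda^{-\alpha}\sqrt K$. Sum over an orthonormal basis of eigenvectors. Since $\sum\lambda^{-\alpha}\le\operatorname{tr}\Gamma^{-\alpha}$, we obtain
$$K=\bar l_t\le c\Lambda^{2\alpha}\sqrt K+c\Lambda^{-\alpha}K,$$
with $c$ independent of $\Lambda$ and $t_0$. Choosing $\Lambda$ so that $c\Lambda^{-\alpha}\le1/2$ bounds $K$. ∎

The next lemma is the key step. It uses the shift structure of the regressors in an essential way.

**Lemma 3.2.** Under (H), if $\sup_tD_t^{e,d}(Fe)<\infty$, then $F^{5\nu}e\in\ell^2$, where $\nu$ is the number of zeros of $F$ in $|z|\le1$, counted with multiplicity.

*Proof.* We first construct approximate annihilators of $e$ that are close to $F$. We then express $F^{5\nu}$ through them.

*Step 1: Filters close to $F$.* For $\varepsilon=Fe$, the first term of (2.5) is the square of
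$$\|(M_t-\Gamma)F\|_{M_t^{-1}}\ge\|F\|_{M_t}-\|F\|_\Gamma .$$
Thus $\|F\|_{M_t}$ is bounded, and by Lemma 3.1 so is $l_t$.

Apply Lemma 2.3 with $f_0=F$, writing $f_{t,k}$ and $\zeta_{t,k}$. We have $\zeta_{s,k}=8^k(\Gamma F)^T\xi_{s,k}$ and $\|\Gamma F\|<\infty$. The second term of (2.5) therefore gives $|\sum_{s\le t}\zeta_{s,k}(Fe)_s|\le c8^k$.

Expand $\|f_{t,k}-F\|^2_{W_{t,k}}$, using (2.7) for the cross term and (2.8) for $\|f_{t,k}\|^2_{W_{t,k}}$. This yields
$$\begin{aligned}&\|f_{t,k}-F\|_{W_{t,k}}^2+\sum_{s=1}^t\big(2\zeta_{s,k}^2+\|f_{s,k}-f_{s-1,k}\|^2_{W_{s-1,k}}\big)\\&\qquad\le\|F\|_{M_t}^2-\|F\|_\Gamma^2+2\sum_{s=1}^t\zeta_{s,k}(Fe)_s\le c8^k.\end{aligned} \tag{3.12}$$

Choose $\varrho\in(1,\sqrt R)$ so that $F$ has no zero in $1<|z|\le\varrho$. Each $f_{t,k}$, read as a filter, differs from $F$ by a polynomial. Since $W_{t,k}\ge16^k\Gamma$, (3.12) implies
$$\sup_{|z|\le\varrho}|f_{t,k}(z)-F(z)|\le c_12^{-k/2}\quad\text{for all }t,k, \tag{3.13}$$
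with a constant $c_1>0$.

*Step 2: These filters nearly annihilate $e$.* For $0\le j<t$,
$$f_{t,k}^T\psi_{t-j}=\zeta_{t-j,k}+\sum_{s=t-j+1}^t(f_{s,k}-f_{s-1,k})^T\psi_{t-j}.$$
In this sum $W_{s-1,k}\ge M_{t-j}$, so the $s$-th term has modulus at most $\sqrt{l_{t-j}}\,\|f_{s,k}-f_{s-1,k}\|_{W_{s-1,k}}$. Since $l$ is bounded, (3.12) gives $\sum_t(f_{t,k}^T\psi_{t-j})^2\le c(j+1)^28^k$.

Put $g_{t,k}=4^{-k}f_{t,k}$ and $\omega_{t,j}=\sup_k|g_{t,k}^T\psi_{t-j}|$. Summing over $k$, we get
$$\sum_t\omega_{t,j}^2\le c(j+1)^2\qquad\text{for all }j\ge0. \tag{3.14}$$

*Step 3: Division.* Let $|\rho|\le\varrho$ and $F(\rho)\ne0$. Take the least $k\ge1$ with $c_12^{-k/2}\le|F(\rho)|/2$. By minimality of $k$, or by boundedness of $F$ if $k=1$, we have $|F(\rho)|^4\le c4^{-k}$. Together with (3.13), this gives
$$|F(\rho)|^5\le c\,|g_{t,k}(\rho)|, \tag{3.15}$$
with $c$ independent of $\rho$ and $t$.

Fix $k_0$ with $c_12^{-k_0/2}\le\frac12\min_{|z|=\varrho}|F(z)|$. Then $|g_{t,k_0}|$ is bounded away from zero on $|z|=\varrho$, uniformly in $t$. By Rouché's theorem, $g_{t,k_0}$ has exactly $\nu$ zeros $\rho_1,\dots,\rho_\nu$ in $|z|<\varrho$, listed with multiplicity.

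By (3.15), there are indices $k_h$ and complex numbers $\chi_h$ with $|\chi_h|\le c$ such that $F^5-\chi_hg_{t,k_h}$ vanishes at $\rho_h$. (If $F(\rho_h)=0$, take $\chi_h=0$ and $k_h=1$.) The function
$$X_0=g_{t,k_0}^{-1}\prod_{h=1}^\nu\big(F^5-\chi_hg_{t,k_h}\big)$$
is therefore analytic near $|z|\le\varrho$, and it is bounded on $|z|=\varrho$ uniformly in $t$. Expanding the product gives
$$F^{5\nu}=\sum_{h=0}^\nu X_h\,g_{t,k_h},$$
where every $X_h$ has these two properties. By Cauchy's estimate, coefficient $j$ of $X_h$ has modulus at most $c\varrho^{-j}$.

For each fixed $t$, this is an identity between time-invariant filters. Apply it to $e$ and evaluate at time $t$:
$$|(F^{5\nu}e)_t|\le c\sum_{j\ge0}\varrho^{-j}\omega_{t,j}.$$
By (3.14) and Minkowski's inequality, the right side is square summable in $t$. ∎

We now turn to the noise. Its contribution to the criterion stays bounded, which is why the penalty may diverge arbitrarily slowly.

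**Lemma 3.3.** Under Assumptions 3.1–3.4, $\sup_t\bar\sigma_{t,i}(\theta_0)<\infty$ a.s. for every $i$.

*Proof.* By (2.2), $\varepsilon_i(\theta_0)$ is the sequence $w^+=(w_{s+1,i})_{s\ge1}$. Since (3.4) forms convex combinations, it suffices to bound $Q_{t,i}(w^+)$ for every $i$.

The variables $T_k$ and $\kappa_k$ are $\mathscr F_{0,i}$-measurable. Hence $e^m$ and the instruments built from it are adapted to $\{\mathscr F_{t,i}\}$. After stacking the instruments, $D_\tau^{e^m,d}(w^+)$ has the form of $Z_\tau$ in Lemma 2.1(ii). By (2.6), its $\beta$ is $O(d^3)$.

The process $J_{t,i}^d(w^+)$ also has that form. Put $\Delta_t=\log\det(S_0^{-1}S_t)$. By Hadamard's inequality, Assumption 3.4 and the bound $\log(1+x)\le4b\,x^{1/(4b)}$,
$$\Delta_t\le2\sum_{j\ge0}\log(1+cR^{-j}t^b)\le c\,d\,t^{1/4},$$
where $c$ does not depend on $d$. The rank-one determinant formula gives $t^{-1/2}\Phi_t^TS_t^{-1}\Phi_t\le\Delta_t-\Delta_{t-1}$. Summation by parts then yields
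$$\beta\le\sum_tt^{-1/2}(\Delta_t-\Delta_{t-1})\le c\,d .$$

Thus, almost surely, there is an integer $K$ such that $\mu\beta\le Kd^3$ for all these processes. Fix $K$ and work on the corresponding event. By Lemma 2.1(ii), each process is a.s. bounded. By the same lemma and the Borel–Cantelli lemma, with finitely many exceptions,
$$\sup_tJ_{t,i}^d(w^+)\le2^{d/2},\qquad\sup_\tau D_\tau^{e^m,d}(w^+)\le2^{(m+d)/2}.$$
Substitution into (3.3) completes the proof. ∎

**Remark 3.3.** This is the only place where independence of the loops is used. The vector $\kappa_k$ is computed at time $T_k$, possibly far later than $k$. If it came from sensor $i$'s own record, it could depend on $w_{k+1,i}$.

The next lemma describes the weakly excited directions of a sensor $j$. They form the $\mathbb R[z]$-module
$$U_j=\Big\{v\in\mathbb R[z]^2:\ \sum_{t\ge1}t^{-1/2}(vx_j)_t^2<\infty\Big\}.$$

**Lemma 3.4.** Under Assumptions 3.1–3.4, the following holds almost surely for every $i$. If $U_{i'}\ne\{0\}$, then $U_{i'}=\mathbb R[z]\kappa$ for some $\kappa$. The generator $\kappa$ and an integer $m$ can be chosen so that all $T_k$ are finite and $e^m-\kappa x_i\in\ell^2$.

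*Proof.* Write $w=w_{i'}$ and $\Omega_t=\sum_{s\le t}w_s^2$. By Lemma 2.1(i), almost surely, for all $0\le h<j$,
$$\sum_{s\le t}w_{s-h}w_{s-j}=o(\Omega_{t-j})=o\big(\sqrt{\Omega_{t-h}\Omega_{t-j}}\big).$$
On this event, every nonzero polynomial $G$ satisfies, for large $t$,
$$\sum_{s\le t}(Gw)_s^2\ge\tfrac12\sum_jG_j^2\,\Omega_{t-j}.$$
By (3.1), the right side grows at least linearly. Hence $\sum_tt^{-1/2}(Gw)_t^2=\infty$.

Suppose that $v,\tilde v\in U_{i'}$ have determinant $P=v_1\tilde v_2-v_2\tilde v_1\ne0$. Then $(P,0)$ and $(0,P)$ lie in $U_{i'}$, and so does $P\cdot(A,-B)$. But this pair maps $x_{i'}$ to $PCw$, a contradiction. Therefore $U_{i'}$ has rank one. Since $\mathbb R[z]$ is a principal ideal domain, $U_{i'}=\mathbb R[z]\kappa$, and we may take $\|\kappa\|=1$.

Let $m-1$ be the larger of the degrees of the entries of $\kappa$. Among the vectors $v\in\mathbb R^{2m}$, the form $v^TV_t(m)v$ is bounded exactly for the real multiples of $\kappa$. By Dini's theorem it diverges uniformly on the unit sphere of $\kappa^\perp$. By the Courant–Fischer theorem, the second smallest eigenvalue diverges. Thus all $T_k$ are finite, and
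$$4^k\big(1-(\kappa^T\kappa_k)^2\big)\le\kappa^TV_{T_k}(m)\kappa\le c.$$
Hence $\kappa_k=\pm\kappa+O(2^{-k})$. The sign is eventually constant because $\kappa_k^T\kappa_{k-1}\ge0$, and we may take it to be $+$. By Assumption 3.4, $e^m_k-(\kappa x_i)_k=O(2^{-k}k^{b/2})$, which is square summable. ∎

**Lemma 3.5.** Let Assumptions 3.1–3.4 hold. Almost surely on the event where Assumption 3.5 holds, $\bar H_{t,i}(v)\to\infty$ for every $i$ and every nonzero pair $v$ of stable rational filters.

*Proof.* Fix a sample path on which Assumptions 3.4 and 3.5 and the conclusion of Lemma 3.4 hold. Suppose that $\bar H_{t,i}(v)$ is bounded for some $i$ and some $v\ne0$.

By (3.4), $H_{t+1,h}\ge\frac12a_{hj}H_{t,j}$ and $H_{t,j}(v)\ge\frac12Q_{t,j}(vx_j)$ for all $h,j$. Since the graph is connected,
$$\sup_tQ_{t,j}(vx_j)<\infty\qquad\text{for every }j. \tag{3.16}$$

Write $v=v^0/P$, where $v^0\in\mathbb R[z]^2$ and the polynomial $P$ has no zero in $|z|\le1$. For large $d$ we have $\|v\|_{S_0}<\infty$, and at sensor $j$
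$$J_{t,j}^d(vx_j)^{1/2}=\|(S_t-S_0)v\|_{S_t^{-1}}\ge\|v\|_{S_t}-\|v\|_{S_0}.$$
By (3.16), $\sum_tt^{-1/2}(vx_j)_t^2<\infty$. Applying the filter $P$ shows that $v^0\in U_j$ for every $j$.

Fix a sensor $j$ and apply Lemma 3.4 to it. Since $v^0\in U_{j'}$, we have $v^0=P_j\kappa$ for a nonzero polynomial $P_j$. The signal $e=e^m$ of sensor $j$ satisfies $e-\kappa x_j\in\ell^2$. With $F=P_j/P$, it follows that $Fe-vx_j\in\ell^2$.

Choose $d$ so large that (H) holds. As all $T_k$ are finite, $\tau_m(t)$ takes every positive integer value. So (3.16) gives $\sup_\tau D_\tau^{e,d}(vx_j)<\infty$. By the last bound in (2.6), also $\sup_\tau D_\tau^{e,d}(Fe)<\infty$.

Lemma 3.2 now gives $F^{5\nu_j}e\in\ell^2$ for some $\nu_j\le\deg P_j$. Hence $P_j^{5\nu_j}\kappa x_j\in\ell^2$, and so $P_j^{5\nu_j}v^0x_j\in\ell^2$.

The nonzero polynomial pair
$$v^*=\Big(\prod_{j=1}^nP_j^{5\nu_j}\Big)v^0 \tag{3.17}$$
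therefore satisfies $v^*x_j\in\ell^2$ for all $j$. This contradicts Assumption 3.5. ∎

We can now prove the main result.

**Theorem 3.6.** Let Assumptions 3.1–3.4 hold. Almost surely on the event where Assumption 3.5 holds, the estimates of Algorithm 2 satisfy, for every sensor $i$,
$$(p_{t,i},q_{t,i},r_{t,i})=(p_0,q_0,r_0)\ \text{ for all large }t,\qquad\Theta_{t,i}\xrightarrow[t\to\infty]{}(A,B,C).$$

*Proof.* For fixed $N$, the set of $v$ in (3.5) is compact and consists of nonzero stable rational pairs. By Lemma 3.5 and Dini's theorem, (3.5) holds for all large $t$. Hence $N_{t,i}\to\infty$.

Put $s_0=p_0+q_0+r_0$ and $K=\sup_t\bar\sigma_{t,i}(\theta_0)$, which is finite by Lemma 3.3. Write $N=N_{t,i}$ and $\hat\theta=\theta(\Theta_{t,i})$. For large $t$ we have $N>K$ and $\Theta_0\in\mathcal M_N$, and (3.5) holds for this $N$. Comparing $\Theta_{t,i}$ with $\Theta_0$ in (3.6) gives
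$$\bar\sigma_{t,i}(\hat\theta)+(p_{t,i}+q_{t,i}+r_{t,i})N\le K+s_0N.$$
Since degrees are integers,
$$p_{t,i}+q_{t,i}+r_{t,i}\le s_0. \tag{3.18}$$

Moreover, $(\hat\theta-\theta_0)x_j=\varepsilon_j(\theta_0)-\varepsilon_j(\hat\theta)$ for every $j$. Thus, for large $t$,
$$\bar H_{t,i}(\hat\theta-\theta_0)\le2\bar\sigma_{t,i}(\hat\theta)+2\bar\sigma_{t,i}(\theta_0)\le4K+2s_0N<N^2.$$
By (3.5), $\|\hat\theta-\theta_0\|<1/N\to0$.

Write $\Theta_{t,i}=(\hat A,\hat B,\hat C)$. The polynomial $\hat C$ has constant term $1$, degree at most $s_0$, and no zero in the unit disc. Its coefficients are therefore bounded. So are those of $\hat A=\hat C(1-z\hat\theta_1)$ and $\hat B=z\hat C\hat\theta_2$.

Any limit point $(A^*,B^*,C^*)$ satisfies $A^*C=AC^*$ and $B^*C=BC^*$. Since $\gcd(A,B,C)=1$, the polynomial $C$ divides $C^*$. Hence $(A^*,B^*,C^*)=G\cdot(A,B,C)$ for a polynomial $G$ with $G(0)=1$. By (3.18), $G=1$. This proves $\Theta_{t,i}\to\Theta_0$.

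Each estimated degree is then eventually at least the true one, and (3.18) forces equality. ∎

**Remark 3.4.** If a bound $m^*\ge1$ on the three orders is known, we may restrict every $\mathcal M_N$ to degrees at most $m^*$. Then (3.2) is needed only for the single lag $m=22n(m^*)^2$. Indeed, $v^0$ and each $P_j$ have degree less than $2m^*$, so the pair (3.17) has degree less than this $m$.

The following standard argument shows that the divergence requirement cannot be removed.

**Proposition 3.7.** Let Assumption 3.2 hold, let the $w_{t,i}$ be independent $N(0,1)$ variables, and fix any causal feedback laws. Suppose that some nonrandom $v\in\mathbb R[z]^2\setminus\{0\}$ satisfies $\sum_i\sum_t(vx_i)_t^2<\infty$ with positive probability. Then there is a second system satisfying Assumption 3.2 such that no order estimator is strongly consistent for both systems.

*Proof.* Take the system $(A-z^{h+1}Cv_1,\ B+z^{h+1}Cv_2,\ C)$. It satisfies Assumption 3.2, its orders differ from $(p_0,q_0,r_0)$ for large $h$, and its predictor is $\theta_0+z^hv$. Under the true system, its likelihood ratio is
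$$\exp\sum_i\sum_{s\le t}\Big((vx_i)_{s-h}w_{s+1,i}-\tfrac12(vx_i)_{s-h}^2\Big).$$
On the given event, this converges almost surely to a positive limit. The two laws of the data are therefore not mutually singular. An estimator consistent for both systems would make them singular. ∎

## 4. Case II: There is one loop, or the loops share their data

We now show that Theorem 3.6 fails, for every estimator, when no independent neighbor is available. The mechanism is related to the examples of LS inconsistency in [15, 16].

Let $n\ge1$, and let the $w_{t,i}$ be independent $N(0,1)$ variables. Denote by $Y_t$ and $\mathbf u_t$ the vectors of all outputs and inputs. We use the self-tuning regulator [1] based on the pooled data:
$$\mathbf u_t=-\hat a_tY_t,\qquad\hat a_t=P_t\sum_{s<t}Y_s^T(Y_{s+1}-\mathbf u_s),\qquad P_t=\Big(1+\sum_{s<t}\|Y_s\|^2\Big)^{-1}. \tag{4.1}$$
Let $\mathbb P_*$ and $\mathbb P_a$, $a\neq0$, be the laws of the data under this feedback for the systems
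$$y_{t+1,i}=w_{t+1,i}\qquad\text{and}\qquad y_{t+1,i}=ay_{t,i}+u_{t,i}+w_{t+1,i}.$$
Their orders are $(0,0,0)$ and $(1,1,0)$, respectively. Both satisfy Assumption 3.2, and (3.1) holds for the past of the whole network.

**Theorem 4.1.** For every $n\ge1$, the following statements hold under the feedback (4.1).

(i) Assumptions 3.4 and 3.5 hold almost surely under $\mathbb P_*$, and under $\mathbb P_a$ for Lebesgue-almost every $a$.

(ii) Any order estimator, even a centralized one, that is strongly consistent under $\mathbb P_*$ converges to the wrong orders $\mathbb P_a$-almost surely, for almost every $a$.

*Proof.* Let $\bar{\mathbb P}$ be the mixture of the laws $\mathbb P_a$ over $a\sim N(0,1)$. We first show that $\bar{\mathbb P}\ll\mathbb P_*$.

Given $Y_1,\dots,Y_t$, the posterior law of $a$ is $N(\hat a_t,P_t)$. The conditional law of $Y_{t+1}$ is therefore $N(0,I+P_tY_tY_t^T)$ under $\bar{\mathbb P}$, and it is $N(0,I)$ under $\mathbb P_*$. Their squared Hellinger distance is $O(\chi_t^2)$, where $\chi_t=P_t\|Y_t\|^2$.

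Under $\bar{\mathbb P}$, write $Y_{t+1}=(I+P_tY_tY_t^T)^{1/2}\eta_{t+1}$ with independent standard Gaussian vectors $\eta_t$. Then
$$\|\eta_{t+1}\|^2\le\|Y_{t+1}\|^2\le(1+\chi_t)\|\eta_{t+1}\|^2,\qquad P_{t+1}=P_t/(1+\chi_t).$$
Hence $P_t=O(1/t)$ and $\chi_{t+1}\le P_t\|\eta_{t+1}\|^2=O(t^{-1}\log t)$. In particular, $\sum\chi_t^2<\infty$ $\bar{\mathbb P}$-a.s.

We use the Kabanov–Liptser–Shiryaev criterion [17, Ch. VII, §6]. For locally equivalent laws $\mathbb Q$ and $\mathbb P$, it states that $\mathbb Q\ll\mathbb P$ if the squared Hellinger distances between their one-step conditional laws are $\mathbb Q$-a.s. summable. Thus $\bar{\mathbb P}\ll\mathbb P_*$. Every event of $\mathbb P_*$-probability one therefore has $\mathbb P_a$-probability one for almost every $a$. This proves (ii), and it remains to prove (i) under $\mathbb P_*$.

Under $\mathbb P_*$, the $Y_t$ are independent standard Gaussian vectors, and
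$$\hat a_{t+1}-\hat a_t=P_{t+1}Y_t^TY_{t+1}=O(t^{-1}\log t). \tag{4.2}$$
These martingale differences have summable conditional variances. So $\hat a_t$ converges to a limit $a_\infty$, and Assumption 3.4 follows.

Suppose that $v_1y_1+v_2u_1\in\ell^2$ for a nonzero, possibly random, pair of polynomials of degrees less than $m$. Write $w=w_1$. By (4.2), the sequence
$$\big((v_1-a_\infty v_2)w\big)_t+(a_\infty-\hat a_t)(v_2w)_t$$
is square summable. Almost surely, $t^{-1}\sum_{s\le t}(Gw)_s^2\to\|G\|^2$ for all polynomials $G$. It follows that $v_1=a_\infty v_2$, and so $v_2\ne0$. Then $\sum_t(\hat a_t-a_\infty)^2(v_2w)_t^2<\infty$, and consequently
$$Z_T:=\min_{\bar a\in\mathbb R}\ \min_{\|G\|=1,\ \deg G<m}\ \sum_{t=T}^{2T}(\hat a_t-\bar a)^2(Gw)_t^2\xrightarrow[T\to\infty]{}0. \tag{4.3}$$

We show that (4.3) has probability zero. The increments (4.2) are conditionally Gaussian, and for $x\in[1,2]$,
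$$T\sum_{T\le t<Tx}P_{t+1}^2\|Y_t\|^2\to n^{-1}(1-1/x)\quad\text{a.s.}$$
By the martingale functional central limit theorem [11, Ch. 4], the process $\sqrt T(\hat a_{\lfloor Tx\rfloor}-\hat a_T)$ converges weakly on $[1,2]$ to $X(x)=n^{-1/2}\mathcal B(1-1/x)$, where $\mathcal B$ is a Brownian motion.

By the strong law, the measures with mass $T^{-1}(Gw)_t^2$ at the points $t/T\in[1,2]$ converge weakly to Lebesgue measure, almost surely. The convergence is uniform in $G$, since these measures are quadratic forms in its $m$ coefficients. Hence $Z_T$ converges in distribution to
$$Z=\min_{\bar a}\int_1^2(X(x)-\bar a)^2\,dx,$$
which is positive almost surely. For every $\delta>0$,
$$\mathbb P_*(Z_T\to0)\le\liminf_T\mathbb P_*(Z_T\le\delta)\le\mathbb P(Z\le\delta).$$
Letting $\delta\to0$ and taking a union over $m$ proves that Assumption 3.5 holds almost surely. ∎

**Remark 4.1.** Suppose instead that each of $n\ge2$ sensors runs the one-loop version of (4.1) on its own data. Then Assumption 3.3 holds. By Theorem 4.1(i) with $n=1$, so do Assumptions 3.4 and 3.5, for the first system and for almost every $a$. On a connected graph, Algorithm 2 identifies all these systems. Thus, for this regulator, two separate loops determine orders that cannot be determined from one loop, or from any number of loops with a pooled controller.

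## 5. Conclusion

We studied distributed estimation of the orders and parameters of a scalar ARMAX system with a stable noise polynomial and polynomially growing signals. For two or more independent loops with nondegenerate noise, divergence of the pooled information at every lag is sufficient for strong consistency. No excitation rate, order bound or positive real condition is required. For one loop, or for controllers that share their data, the same condition is insufficient for every estimator. Cooperation therefore does more than add up the excitation of the sensors, since an independent neighbor also removes the logarithmic cost of feedback.

Algorithm 2 establishes what can be identified. It stores past data, solves nonconvex problems and may converge very slowly. An efficient recursive version, and the number of independent loops needed for multivariable systems, remain to be investigated.

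## References

[1] K. J. Åström and B. Wittenmark, On self tuning regulators, *Automatica*, 9 (1973), pp. 185–199.

[2] B. Bercu, Weighted estimation and tracking for ARMAX models, *SIAM J. Control Optim.*, 33 (1995), pp. 89–106.

[3] H.-F. Chen and L. Guo, Consistent estimation of the order of stochastic control systems, *IEEE Trans. Automat. Control*, 32 (1987), pp. 531–535.

[4] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, Accurate inference for adaptive linear models, in *Proc. ICML*, 2018; arXiv:1712.06695.

[5] D. Gan and Z. Liu, Distributed order estimation of ARX model under cooperative excitation condition, *SIAM J. Control Optim.*, 60 (2022); arXiv:2110.09826.

[6] D. Gan and Z. Liu, Distributed sparse identification for stochastic dynamic systems under cooperative non-persistent excitation condition, arXiv:2203.02737.

[7] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

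[8] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković, Identification and the information matrix: How to get just sufficiently rich?, *IEEE Trans. Automat. Control*, 54 (2009), pp. 2828–2840.

[9] L. Guo, Self-convergence of weighted least-squares with applications to stochastic adaptive control, *IEEE Trans. Automat. Control*, 41 (1996), pp. 79–89.

[10] L. Guo, H.-F. Chen, and J.-F. Zhang, Consistent order estimation for linear stochastic feedback control systems (CARMA model), *Automatica*, 25 (1989), pp. 147–151.

[11] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[12] D. Huang and L. Guo, Estimation of nonstationary ARMAX models based on the Hannan–Rissanen method, *Ann. Statist.*, 18 (1990), pp. 1729–1756.

[13] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, Near-optimal inference in adaptive linear regression, arXiv:2107.02266.

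[14] T. L. Lai, H. Robbins, and C. Z. Wei, Strong consistency of least squares estimates in multiple regression II, *J. Multivariate Anal.*, 9 (1979), pp. 343–361.

[15] T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.*, 10 (1982), pp. 154–166.

[16] K. Nassiri-Toussi and W. Ren, On the convergence of least squares estimates in white noise, *IEEE Trans. Automat. Control*, 39 (1994), pp. 364–368.

[17] A. N. Shiryaev, *Probability*, 2nd ed., Springer, 1996.

[18] T. Söderström, L. Ljung, and I. Gustavsson, Identifiability conditions for linear multivariable systems operating under feedback, *IEEE Trans. Automat. Control*, 21 (1976), pp. 837–840.

[19] J. Sternby, On consistency for the method of least squares using martingale theory, *IEEE Trans. Automat. Control*, 22 (1977), pp. 346–352.

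[20] S. Xie, Y. Zhang, and L. Guo, Convergence of a distributed least squares, *IEEE Trans. Automat. Control*, 66 (2021), pp. 4952–4959.
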